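\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Growth of Route Distribution Incentives on Small-World Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the route distribution game of Khoury, Abdallah, Krause and Crichigno, a destination offers a reward for every node that adopts a route to it, and each node resells the route to its neighbors at prices of its choosing. Those authors asked whether the scheme suits networks that, like the Internet, have short paths. We show that short paths are not enough. On preferential attachment trees with $n$ nodes, reaching everyone takes a reward of $n^{\Theta(\log n)}$ with high probability, in the best pure subgame-perfect equilibrium as well as in the worst. The same holds on supercritical Galton--Watson trees with an exponential moment, whatever the branching factor, provided that a node may have exactly one child. If the offspring law instead has mean $m$ and a power-law tail of index $\alpha>1$, we find the exact exponent: the reward is $n^{(\kappa+o(1))\log_m n}$ with $\kappa=(1+\alpha^{-2})/2$. We then turn to graphs with competition. Sparse Erd\H{o}s--R\'enyi graphs need a superpolynomial reward whenever their pendant trees play pure equilibria, while a fully multi-homed network has a spanning equilibrium with reward linear in its depth.
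\end{abstract}

\section{Introduction}
A prefix announced in the Border Gateway Protocol (BGP) is stored and propagated by networks that are not paid for doing so. Khoury, Abdallah, Krause and Crichigno~\cite{kakc} proposed to correct this with payments between neighbors, which need no central bank. The proposal is useful only if a destination can afford to become reachable from everywhere.

Their analysis gives two very different answers. On a line of depth $K$, with ties resolved in favor of distribution, the required reward grows factorially in $K$. On a complete tree it is linear in $K$. They compared this contrast with the threshold at branching factor $2$ in query incentive networks~\cite{kr}. They left open how the reward grows on general networks and on the Internet graph, and pointed out that the latter is a small world. One might hope that logarithmic depth gives at worst a polynomial reward, and that rapid branching gives a logarithmic one. We show that both hopes fail on standard random networks.

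\paragraph{The Distribution Model}
A destination $d$ promises its neighbors $r_d$ for each node that they bring in. A node that has been promised $r$ promises a smaller integer to each of its own neighbors, and keeps the difference on every node that joins through that neighbor. The network is known to all players. We ask how large $r_d$ must be for all $n$ players to obtain a route.

\paragraph{Our Results}
The bounds on random networks hold with high probability. Those on trees hold for both the most and the least favorable pure subgame-perfect equilibrium.
\begin{enumerate}
\item Consider a Galton--Watson tree with mean offspring $m>1$, conditioned on survival, in which having exactly one child has positive probability. If the offspring law has an exponential moment, the reward is $n^{\Theta(\log n)}$. If it has a power-law tail of index $\alpha>1$, the reward is
\[ n^{\left(\frac12+\frac1{2\alpha^2}+o(1)\right)\log_m n} \]
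(Theorem~\ref{thm:gw}). So the reward is exponential in the \emph{square} of the depth, and there is no threshold in $m$.
\item On the preferential attachment tree the reward is $n^{\Theta(\log n)}$ (Theorem~\ref{thm:pa}).
\item On the same Galton--Watson trees, reaching all but an $\varepsilon$ fraction of the players takes $n^{\Theta(\log(1/\varepsilon))}$, for $\varepsilon$ from about $1/n$ up to $\exp(-C(\ln\ln n)^2)$ (Theorem~\ref{thm:eps}). Abandoning $n^{0.99}$ players changes only the constant in the exponent.
\item In the giant component of an Erd\H{o}s--R\'enyi graph of constant average degree, the reward is at least $n^{\Omega(\log\log n)}$ whenever the pendant trees play pure equilibria (Theorem~\ref{thm:er}). If a network of depth $K$ is multi-homed outside pendant trees of size $s$ and depth $\ell$, then $K+s^\ell$ suffices in some subgame-perfect equilibrium, which may randomize off the path of play (Theorem~\ref{thm:multi}).
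\end{enumerate}
The cause is that a player who wants one last customer must raise its price on the whole subtree containing that customer. The premium for that customer is therefore multiplied at every hop by the size of a subtree. The difficulty is that the multiplication is damped when several customers are about equally expensive. It can also be distorted when indifferent players in one subtree punish offers made to another. Our proofs find, inside the random network, one customer who stays far more expensive than all others over many hops and in every equilibrium.

\paragraph{Related work}
The game and the question come from~\cite{kakc}, which adapts the query incentive networks of Kleinberg and Raghavan~\cite{kr}. In that model the root seeks a single answer in a branching process that the players do not observe. For constant success probability, the reward is linear in the search depth when the branching factor exceeds $2$, and exponential when it is between $1$ and $2$.

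The closest result to ours is that of Arcaute et al.~\cite{akklv}. They extended the threshold to general branching processes, and showed that it disappears when the failure probability must be polynomially small. The reward is then exponential in the depth for every branching factor above $1$. Our theorems show a similar fragility in a different game, at a cost that is no longer polynomial in the number of nodes involved. Kota and Narahari~\cite{kn} studied the query model with power-law degrees. Other payment rules for propagation appear in~\cite{bdoz,ccvv,cwyz}. We know of no earlier bounds for route distribution on random networks.

The accumulation of markups along a chain of monopolists goes back to Spengler~\cite{spengler}. Computing expectations along a distinguished path, or spine, is a standard method for branching processes~\cite{lpp}.

\section{The General Game}
We use the full-information multi-stage game of~\cite{kakc}. A connected graph consists of the advertiser $d$ and $n$ players. Its depth $K$ is the largest distance from $d$.

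\paragraph{Strategy Space:}
The neighbors of $d$ \emph{hold} the positive integer reward $r_d$. At stage $t$ the players at distance $t$ move simultaneously, having observed all earlier moves. A player holding $r$ offers each neighbor at distance $t+1$ an integer in $\{0,\dots,r-1\}$, where $0$ means no offer. A player with a positive offer is \emph{reached}. It takes the highest offer, breaking ties in a fixed order, and holds that amount. The other players are \emph{missed}, make no offers, and have utility $0$.

\paragraph{Utility:}
Let $r_v$ be the reward that $v$ holds, and let $D_v$ count the players whose route passes through $v$, including $v$. Both are $0$ if $v$ is missed. A reached player has utility
\[ (r_v-1)+\sum_c (r_v-r_c)D_c , \]
where $c$ ranges over the neighbors that take its offer. We call the sum the \emph{profit} of $v$, and each term its profit from $c$.

\paragraph{Equilibria:}
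Unless stated otherwise, an \emph{equilibrium} is a pure subgame-perfect equilibrium for a given $r_d$. Strategies may depend on the whole history. An equilibrium is \emph{spanning} if it reaches everyone. On trees, equilibria exist by backward induction~\cite{kakc}, and we define
\begin{align*}
R^-&=\min\{r:\text{some equilibrium with $r_d=r$ is spanning}\},\\
R^+&=\min\{r:\text{every equilibrium with $r_d\ge r$ is spanning}\}.
\end{align*}
Thus $R^-\le R^+$. We bound $R^-$ from below and $R^+$ from above.

\section{Equilibria on Trees}
Let $T_v$ be the subtree rooted at $v$ and $N_v$ its size. Its \emph{depth} is the number of nodes on a longest downward path from $v$. Let $\Gamma(v,r)$ be the game on $T_v$ alone in which $v$ holds $r$.

An equilibrium of a larger game induces an equilibrium of $\Gamma(v,r)$ after every history in which $v$ comes to hold $r$. Indeed, payoffs in $T_v$ depend only on moves in $T_v$, and the pure strategies of the outsiders make their later moves a function of the moves in $T_v$.

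Let $A_v$ be the least $r$ for which $\Gamma(v,r)$ has a spanning equilibrium. Rewards decrease downward, so $R^-\ge A_v$, and $A_u\ge A_v$ for each ancestor $u$ of $v$. We say that $x$ \emph{secures} $q$ at $v$ if every equilibrium of $\Gamma(v,x)$ reaches at least $q$ players.

\begin{lemma}\label{lem:dev}
Suppose that $x_c$ secures $q_c\ge0$ at each child $c$ of $v$. In every equilibrium of $\Gamma(v,r)$, the profit of $v$ is at least $\sum_c(r-x_c)q_c$.
\end{lemma}
\begin{proof}
Player $v$ can offer $x_c$ to each child with $x_c<r$, and nothing to the others.\qed
\end{proof}

Define
\begin{equation}\label{eq:U}
U_v=1+\sum_{c\text{ child of }v}N_cU_c,\qquad P_v=N_vU_v=\sum_{z\in T_v}\ \prod_{u\in[v,z]}N_u,
\end{equation}
where $[v,z]$ is the path from $v$ to $z$ with both ends included. By induction, $U_v\le N_v^{k-1}$ if $T_v$ has depth at most $k$.

\begin{lemma}\label{lem:up}
(i) Every $r\ge U_v$ secures $N_v$ at $v$.

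(ii) Let $T_v$ have depth at most $h+1$, and let $r\ge\lambda^h$ for a positive integer $\lambda$. Then $v$ has profit at least $r(1-h/\lambda)(N_v-1)$ in every equilibrium of $\Gamma(v,r)$, and $r$ secures $(1-h/\lambda)N_v$.
\end{lemma}
\begin{proof}
We use induction and the fact that the profit is at most $r(D_v-1)$. For (i), the offers $U_c$ give a profit of at least $r(N_v-1)-(U_v-1)>r(N_v-2)$. For (ii) we may assume $\lambda>h\ge1$. The offers $\lambda^{h-1}\le r/\lambda$ give at least $r(1-\frac1\lambda)(1-\frac{h-1}\lambda)(N_v-1)$.\qed
\end{proof}

\subsection{Growth along a spine}
Let $v_k,v_{k+1},\dots,v_H$, with $k\ge1$, be a path in which $v_{j+1}$ is the parent of $v_j$. Write $N_j$ and $A_j$ for the values at $v_j$, and put
\[ \Pi_j=\prod_{i=k}^{j-1}N_i,\qquad S_j=\sum_{s\text{ sibling of }v_j}P_s,\qquad \sigma_j=\frac{S_j}{\Pi_{j+1}}. \]

\begin{lemma}\label{lem:spine}
Suppose that $G$ secures $N_k-1$ at $v_k$ and that
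\begin{equation}\label{eq:spine}
H\Bigl(G+\sum_{j=k}^{H-1}\sigma_j\Bigr)\le A_k/2 .
\end{equation}
Then $A_H\ge A_k\Pi_H/2$.
\end{lemma}
\begin{proof}
Set $G_k=G$ and $G_{j+1}=N_jG_j+S_j$. Assume that $G_j$ secures $N_j-1$ at $v_j$, and let $v_{j+1}$ hold $r$. It can offer $G_j$ to $v_j$ and $U_s$ to each sibling $s$. So its profit is at least
\[ r(N_{j+1}-2)-G_j(N_j-1)-S_j\ >\ r(N_{j+1}-2)-G_{j+1}. \]
Taking $r=G_{j+1}$ shows that $G_{j+1}$ secures $N_{j+1}-1$. In a spanning equilibrium the profit is at most $r(N_{j+1}-1)-N_jA_j$. Comparing the two bounds gives $A_{j+1}\ge N_jA_j-G_{j+1}$.

Now $G_{j+1}/\Pi_{j+1}=G+\sum_{i=k}^j\sigma_i\le A_k/(2H)$. Hence $A_j/\Pi_j$ starts at $A_k$ and falls by at most $A_k/(2H)$ at each step.\qed
\end{proof}

\subsection{Isolating one expensive player}
Lemma~\ref{lem:spine} needs a starting tree in which the last player costs much more than all the rest. We build one from trees on which play is rigid.

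Let $n_v(x)$ count the players of $T_v$ at distance less than $x$ from $v$. A reward $x$ at $v$ reaches no others. Call a tree \emph{steep} if each of its subtrees $T_v$, of depth $k$ say, satisfies
\[ (k+1-x)\,n_v(x)<N_v\qquad(1\le x<k). \]
A tree is steep if its leaves are equidistant from the root and every other node has at least two children, because then $N_v>2^{k-x}n_v(x)$. So is a \emph{broom}: a root whose only child, the \emph{hub}, has $M\ge3$ leaf children.

\begin{lemma}\label{lem:steep}
Let $T_c$ be steep of depth $k$.

(i) The profit from $c$ of a parent holding $r>k$ is at most $(r-k)N_c$, with equality only if $T_c$ is spanned.

(ii) Every $x\ge k$ secures $N_c$ at $c$.

(iii) Suppose that $v$ holds $r$, and that all its children except $u$ are roots of steep trees of depth less than $r$. If $x$ secures $q$ at $u$, then in equilibrium the profit of $v$ from $u$ is at least $(r-x)q$.
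\end{lemma}
\begin{proof}
Part (i) is clear for offers $x\ge k$. For $x<k$ use $r-x\le(r-k)(k+1-x)$. For (ii), induction and Lemma~\ref{lem:dev} show that the profit of $c$ is at least the sum of the bounds in (i) over its children. So each bound is attained. For (iii), subtract the bounds in (i) from the bound in Lemma~\ref{lem:dev}.\qed
\end{proof}

Fix an integer $\Delta\ge2$, and let $C_j$ be the complete $\Delta$-ary tree of depth $j$. We use two starting trees.
\begin{itemize}
\item The \emph{hub tree} has depth $5$. Its root has a single child. Below that child hang a line of three players, a broom with $M$ leaves, and $\Delta-2$ copies of $C_3$.
\item The \emph{pruned tree} $F_k$, for $k\ge4$, is $C_k$ with one of its bottom copies of $C_3$ replaced by a line of three players.
\end{itemize}

\begin{lemma}\label{lem:seed}
Let $N$ and $A$ denote the values at the root.

(i) In a hub tree with $M\ge5\Delta^2$, the reward $6$ secures $N-1$, and $A\ge M$.

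(ii) In $F_k$ with $k\ge6$, we have $\Delta^{k-1}\le N\le\Delta^k$ and $A\ge\Delta^{k^2/2-3k}$. Some $G\le A/(4\Delta^{k-6})$ secures $N-1$.
\end{lemma}
The proof is in Appendix~\ref{app:seed}. With~\eqref{eq:U} and Lemmas~\ref{lem:up} and~\ref{lem:steep}, it already shows how fragile the linear growth on complete trees is.

\begin{corollary}
Join $d$ to the root of a complete binary tree of depth $K$. Then $R^-=R^+=K$. After deleting four players to obtain $F_K$, both are $2^{K^2/2+O(K)}$.
\end{corollary}

\section{Growth of Incentives on Random Trees}
Let $\xi$ be an offspring variable with mean $m\in(1,\infty)$. The Galton--Watson network consists of the first $K$ generations of the branching process started at $d$. We condition on survival forever and let $K\to\infty$. ``With high probability'' (w.h.p.) means with probability tending to $1$. Constants may depend on the law of $\xi$.

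If $\xi\ge2$ always, Lemma~\ref{lem:steep} gives $R^-=R^+=K$. Our main result describes what happens when single children occur, however rarely.

\begin{theorem}\label{thm:gw}
Suppose that $\Pr(\xi=1)>0$.

(a) If $\E e^{t\xi}<\infty$ for some $t>0$, then there is $c>0$ such that w.h.p.
\[ n^{c\log_m n}\le R^-\le R^+\le n^{(1/2+o(1))\log_m n}. \]

(b) If $\Pr(\xi\ge x)=x^{-\alpha+o(1)}$ with $\alpha>1$, then w.h.p.\ both $R^-$ and $R^+$ are
\[ n^{(\kappa+o(1))\log_m n},\qquad \kappa=\frac12\Bigl(1+\frac1{\alpha^2}\Bigr). \]
\end{theorem}
The proof is in Appendices~\ref{app:light} and~\ref{app:heavy}. The term $1/2$ in $\kappa$ comes from multiplying typical subtree sizes $m,m^2,\dots,m^K$. The other term comes from a hub with about $n^{1/\alpha}$ children at the bottom of the tree, which enlarges the first $K/\alpha$ factors.

In the preferential attachment tree~\cite{ba}, player $1$ is joined to $d$, and each later player joins an earlier player chosen with probability proportional to its degree.

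\begin{theorem}\label{thm:pa}
On the preferential attachment tree with $n$ players, w.h.p.\ both $R^-$ and $R^+$ are $n^{\Theta(\log n)}$.
\end{theorem}
The proof is in Appendix~\ref{app:pa}.

Since these lower bounds rest on a single expensive player, the advertiser might try to do without a few players. Define $R^-_\varepsilon$ and $R^+_\varepsilon$ as before, with ``spanning'' replaced by ``missing at most $\varepsilon n$ players''.

\begin{theorem}\label{thm:eps}
Under the hypotheses of Theorem~\ref{thm:gw}(a) or (b), there are $c,C>0$ such that for every $\varepsilon=\varepsilon(K)$ with $m^{-K}\le\varepsilon\le\exp(-C\ln^2K)$, w.h.p.
\[ (1/\varepsilon)^{cK}\le R^-_\varepsilon\le R^+_\varepsilon\le(1/\varepsilon)^{2K}. \]
\end{theorem}
The proof is in Appendix~\ref{app:eps}.

\section{Competition: Random Graphs and Multi-Homing}
A \emph{pendant tree} is an induced subtree that avoids $d$ and is joined to the rest of the network by one edge, at its root. Graphs with cycles need not have pure equilibria~\cite{kakc}, so our lower bound assumes rational play only inside such a tree.

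\begin{theorem}\label{thm:er}
For each $\mu>1$ there is $c>0$ such that the following holds w.h.p.\ in $G(n,\mu/n)$. For every $d$ in the giant component, that component has a pendant tree $T_v$ with $A_v\ge n^{c\ln\ln n}$. Hence, if the players of $T_v$ play a pure equilibrium of the game that they face, no smaller $r_d$ reaches them all, whatever the other players do.
\end{theorem}
The proof is in Appendix~\ref{app:er}.

Competition does control the reward when it is present at every hop. Suppose that the players are partitioned into a \emph{core} and pendant trees attached to core players. Call the core \emph{multi-homed} if each core player at distance $t\ge2$ has at least two neighbors at distance $t-1$.

\begin{theorem}\label{thm:multi}
Suppose that the core is multi-homed and that each pendant tree has size at most $s$ and depth at most $\ell$, where $s,\ell\ge1$. For every $r_d\ge K+s^\ell$ there is a spanning subgame-perfect equilibrium in which players randomize only off the path of play. Conversely, for $\ell\ge5$ and $s\ge14\ell$, some tree of size $s$ and depth $\ell$ has $A\ge\frac12(s/2)^{\ell-4}$.
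\end{theorem}
The proof is in Appendix~\ref{app:multi}. In this class of networks the exponent is set by the depth of the single-homed trees, and the depth of the core contributes only an additive term.

\section{Discussion}
Neither logarithmic depth nor a large branching factor makes global reachability affordable under per-node rewards. On the random trees studied here, no choice among pure subgame-perfect equilibria helps. For a measured topology, Theorem~\ref{thm:multi} suggests that the depth of its single-homed parts is more informative than its diameter.

Several questions remain. We have not determined the constant in Theorem~\ref{thm:gw}(a). We have not treated tails between the two classes considered, or laws with $\Pr(\xi=1)=0<\Pr(\xi=0)$. Theorem~\ref{thm:eps} does not cover constant $\varepsilon$, and Theorem~\ref{thm:er} has no matching upper bound. Finally, our lower bounds use pure play within trees and the linear contracts of~\cite{kakc}. They do not apply to contracts that pay a separate bonus for the last customer.

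\begin{thebibliography}{99}
\bibitem{akklv} Arcaute, E., Kirsch, A., Kumar, R., Liben-Nowell, D., Vassilvitskii, S.: On threshold behavior in query incentive networks. In: ACM EC, pp.~66--74 (2007)
\bibitem{bdoz} Babaioff, M., Dobzinski, S., Oren, S., Zohar, A.: On Bitcoin and red balloons. In: ACM EC (2012)
\bibitem{ba} Barab\'asi, A.-L., Albert, R.: Emergence of scaling in random networks. Science 286 (1999)
\bibitem{bd} Bingham, N.H., Doney, R.A.: Asymptotic properties of supercritical branching processes I: the Galton--Watson process. Adv. Appl. Probab. 6 (1974)
\bibitem{ccvv} Cebrian, M., Coviello, L., Vattani, A., Voulgaris, P.: Finding red balloons with split contracts: robustness to individuals' selfishness. In: STOC (2012)
\bibitem{cwyz} Chen, W., Wang, Y., Yu, D., Zhang, L.: Sybil-proof mechanisms in query incentive networks. In: ACM EC (2013)
\bibitem{er} Erd\H{o}s, P., R\'enyi, A.: On the evolution of random graphs. Publ. Math. Inst. Hungar. Acad. Sci. 5 (1960)
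\bibitem{ks} Kesten, H., Stigum, B.P.: A limit theorem for multidimensional Galton--Watson processes. Ann. Math. Statist. 37 (1966)
\bibitem{kakc} Khoury, J., Abdallah, C.T., Krause, K., Crichigno, J.: Route distribution incentives. arXiv:0909.3558 (2009)
\bibitem{kr} Kleinberg, J., Raghavan, P.: Query incentive networks. In: FOCS (2005)
\bibitem{kn} Kota, N., Narahari, Y.: Threshold behavior of incentives in social networks. In: CIKM, pp.~1461--1464 (2010)
\bibitem{lpp} Lyons, R., Pemantle, R., Peres, Y.: Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. Ann. Probab. 23 (1995)
\bibitem{mss} Mahmoud, H.M., Smythe, R.T., Szyma\'nski, J.: On the structure of random plane-oriented recursive trees and their branches. Random Struct. Algorithms 4 (1993)
\bibitem{pittel} Pittel, B.: Note on the heights of random recursive trees and random $m$-ary search trees. Random Struct. Algorithms 5 (1994)
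\bibitem{spengler} Spengler, J.J.: Vertical integration and antitrust policy. J. Political Economy 58 (1950)
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:seed}}\label{app:seed}
\paragraph{The first five levels.}
In both trees, let $u$ be the parent of the three-player line and $v$ the parent of $u$. All other children of $u$ and $v$ are roots of steep trees.

An offer of $2$ reaches exactly two players of the line. If $u$ holds $r\ge4$, Lemma~\ref{lem:steep}(iii) gives it at least $2(r-2)>r-1$ from the line. So at most one player of the line is missed.

If $r=4$, the offers $1,2,3$ to the line earn $3$, $4$ and at most $3$. Thus at every child, $u$ can secure the largest profit possible. By Lemma~\ref{lem:dev} it attains each of these profits, and exactly $N_u-1$ players are reached. Rewards below $4$ cannot span a tree of depth $4$, so $A_u\ge5$.

Lemma~\ref{lem:steep}(iii) now shows that a spanning equilibrium of $\Gamma(v,r)$ requires $(r-5)N_u\ge(r-4)(N_u-1)$. Hence $A_v\ge N_u+4$.

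Let $v$ hold $6$. The offer $4$ earns $2(N_u-1)$ from $u$. The offer $5$ earns at most $N_u$, and an offer $x\le3$ earns at most $(6-x)n_u(x)$. These alternatives are strictly worse in both trees:
\begin{itemize}
\item In the hub tree, $5n_u(3)\le10\Delta^2\le2M<2(N_u-1)$.
\item In the pruned tree, $N_u=\Delta^3+3$, and each of $5$, $4(\Delta+1)$ and $3(\Delta^2+2)$ is less than $2(\Delta^3+2)$.
\end{itemize}
Again the largest profit can be secured at every child, so $6$ secures $N_v-1$. This proves (i).

\paragraph{Higher levels of the pruned tree.}
Write $N_j,A_j$ for the values at the root of $F_j$. Below the root of $F_{j+1}$ hang $F_j$ and $\Delta-1$ copies of $C_j$. So $N_{j+1}=N_j+\Delta^j$, and $\Delta^{j-1}<N_j\le|C_j|\le\Delta^j$.

Every equilibrium on $F_j$ misses either at most one player or at least $\Delta^2$. To see this, note that a complete subtree that is not spanned has received less than its depth, by Lemma~\ref{lem:steep}(ii), and so loses all its leaves. Each complete subtree hanging off the path from the root to $u$ has at least $\Delta^2$ leaves. If all of them are spanned, then $u$ holds at least $4$ and at most one player is missed.

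Put $\beta=\Delta^2-1$, $G_5=6$ and $G_{j+1}=\lfloor(N_j-1)G_j/\beta\rfloor+1$. For $j\ge5$ we have $N_j-1\ge\Delta^4+\Delta^3+2\ge8\beta$. Therefore $G_{j+1}>8G_j$ and $G_j\ge j$. We show by induction that $G_j$ secures $N_j-1$. Let the root of $F_{j+1}$ hold $r=G_{j+1}$.

If at least $\Delta^2$ players of $F_j$ were missed, the profit from $F_j$ would be at most $r(N_j-1-\beta)<(r-G_j)(N_j-1)$. This contradicts Lemma~\ref{lem:steep}(iii).

If a copy of $C_j$ were not spanned, fewer than half of its players would be reached. The profit from it would fall short of $(r-j)|C_j|$ by at least $(r/2-j)|C_j|\ge\frac38r|C_j|$. The profit from $F_j$ exceeds $(r-G_j)(N_j-1)$ by at most
\[ r+G_j(N_j-1)\le r+\tfrac18r|C_j|<\tfrac38r|C_j| , \]
and no copy of $C_j$ yields more than $(r-j)|C_j|$. This contradicts Lemma~\ref{lem:dev} and completes the induction.

By Lemma~\ref{lem:steep}(iii), spanning $F_{j+1}$ with reward $r$ requires $(r-A_j)N_j\ge(r-G_j)(N_j-1)$. So $A_{j+1}\ge(N_j-1)(A_j-G_j)$. Also $G_{j+1}\le\frac{49}{48}(N_j-1)G_j/\beta$. The ratio $a_j=A_j/G_j$ therefore satisfies
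\[ a_{j+1}\ge\tfrac{48}{49}\beta(a_j-1),\qquad a_5\ge(\Delta^3+7)/6\ge5/2 . \]
Thus $a_6\ge4$, and $a_j\ge4$ implies $a_{j+1}\ge\frac{36}{49}\beta a_j\ge\Delta a_j$. This gives $a_k\ge4\Delta^{k-6}$. Finally $A_{j+1}\ge\Delta^{j-1}A_j/2\ge\Delta^{j-2}A_j$, so $A_k\ge\Delta^{(k^2-5k)/2}$.\qed

\section{Proof of Theorem~\ref{thm:gw}(a)}\label{app:light}
We first fix notation for both parts. A node $v$ at distance $t$ from $d$ has \emph{level} $\ell(v)=K+1-t$. Given the earlier generations, the subtrees rooted at level $j$ are independent copies of generations $0,\dots,j-1$ of the process. We call such a copy a \emph{$j$-tree}, and drop the subscript for quantities at its root. Put $W_v=N_v/m^{\ell(v)}$. Since $\Pr(\xi=1)>0$, we can fix an integer $\Delta>m$ with $\Pr(\xi=\Delta)>0$.

Let $Z_i$ be the size of generation $i$. The Kesten--Stigum theorem~\cite{ks,lpp} states that if $\E\,\xi\ln(1+\xi)<\infty$, then $Z_i/m^i$ converges almost surely to a limit of mean $1$ that is almost surely positive on survival. In particular $\log_m n=(1+o(1))K$ w.h.p. An event of probability $o(1)$ keeps probability $o(1)$ after conditioning on survival, so we make our estimates without conditioning.

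\paragraph{Upper bound.}
We show that for some $C\ge1$, a $j$-tree satisfies
\begin{equation}\label{eq:light}
\Pr\bigl(P>C^jm^{j^2/2}\bigr)\to0\qquad(j\to\infty).
\end{equation}
This suffices, because $R^+\le P_d$ by Lemma~\ref{lem:up}(i).

For some $c_0>0$ and all small $y\ge0$ we have $\Psi(y):=\ln\E e^{y\xi}\le my+c_0y^2$. The functions $\psi_i(t)=\ln\E e^{tZ_i/m^i}$ satisfy $\psi_0(t)=t$ and $\psi_{i+1}(t)=\Psi(\psi_i(t/m))$. By induction, $\psi_i(t)\le t+\frac{4c_0}{m(m-1)}t^2\le2t$ on an interval $[0,t_0]$ independent of $i$.

The variable $W$ is a combination of the $Z_i/m^i$ with nonnegative weights of total at most $1/(m-1)$. By convexity, $\E e^{tW}\le\varphi:=e^{2t/(m-1)}$ for small $t$ and all $j$. Fix $t>0$ small enough that also $\E\,\xi\varphi^\xi<\infty$.

Define $Q_v=1+\sum_cW_cQ_c$. By~\eqref{eq:U}, a $j$-tree has $P\le m^{j(j+1)/2}WQ$. Let $\E_j$ denote expectation for a $j$-tree, and put $f_j=\E_j[Qe^{tW}]$. Since $W_v\le1+\sum_cW_c/m$, independence of the children gives
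\[ f_j\le\varphi+e^t\,\E[\xi\varphi^{\xi}]\ \E_{j-1}[WQe^{tW/m}]
\le\varphi+\frac{e^t\,\E[\xi\varphi^{\xi}]}{t(1-1/m)}f_{j-1}. \]
So $\E_j[WQ]\le f_j/t$ grows at most exponentially in $j$. Markov's inequality gives~\eqref{eq:light}.

\paragraph{Lower bound.}
Call a $j$-tree \emph{good} if $P\le C^jm^{j^2/2}$ and $N\ge2Cm^{j+1}$. The limit of $Z_i/m^i$ has unbounded support, since its mean given $Z_{i_0}=\Delta^{i_0}$ is $(\Delta/m)^{i_0}$. Together with~\eqref{eq:light}, this shows that a $j$-tree is good with probability at least some $q>0$, for all large $j$.

For large $H$, let $k$ be least with $\Delta^{k-6}\ge H$. In an $H$-tree, follow first children from the root $v_H$ down to $v_k$. Consider the event that
\begin{itemize}
\item $T_{v_k}$ is $F_k$, and
\item for $k\le j<H$, the player $v_j$ has exactly $\Delta-1$ siblings, all with good subtrees.
\end{itemize}
The tree $F_k$ has at most $\Delta^7H$ nodes, its leaves all lie at level $1$, and its other nodes have $1$ or $\Delta$ children. So the event has probability at least $e^{-C_1H}$ for a constant $C_1$.

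On this event $N_i\ge2Cm^i$ for $k\le i\le H$. For $i=k$ this uses $\Delta>m$. Hence
\[ \sigma_j\le\frac{\Delta C^jm^{j^2/2}}{(2C)^{j-k}m^{(j^2-k^2)/2}}=\Delta C^km^{k^2/2}\,2^{k-j}. \]
We have $H\le\Delta^k$, $A_k\ge\Delta^{k^2/2-3k}$ and $\Delta>m$, so $H\sum_j\sigma_j\le A_k/4$ for large $H$. Lemma~\ref{lem:seed}(ii) also gives $HG\le A_k/4$. By Lemma~\ref{lem:spine}, $A_H\ge\Pi_H\ge m^{H^2/3}$.

Take $H=\lfloor\delta K\rfloor$, where $\delta<1/4$ and $C_1\delta<\frac14\ln m$. W.h.p.\ level $H$ contains at least $m^{K/2}$ players. Each satisfies the event independently with probability at least $m^{-K/4}$. So w.h.p.\ some player has $A_v\ge m^{H^2/3}$.\qed

\section{Proof of Theorem~\ref{thm:gw}(b)}\label{app:heavy}
A path may pass through several hubs, and each hub makes it easier to find another one below it. The next lemma shows that no such combination beats a single hub at the bottom. Write $x_+=\max(x,0)$.

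\begin{lemma}\label{lem:hubs}
Let $p>1$ and $a\ge0$. Let finitely many pairs $(h_i,w_i)$ satisfy $h_1>h_2>\dots\ge0$, $w_i>0$, and
\[ h_i+pw_i+(p-1)\sum_{l<i}w_l\le pa\qquad\text{for all }i. \]
Put $f(s)=\max_{i:h_i\le s}(h_i+w_i-s)_+$, with an empty maximum equal to $0$. Then $\int_0^tf(s)\,ds\le\int_0^t(a-s)_+\,ds$ for all $t\in[0,\infty]$.
\end{lemma}
\begin{proof}
Use induction on the number of pairs, the case of none being trivial. If $h_i+w_i\ge h_1+w_1$ for some $i>1$, delete the first pair. This preserves $f$ and the hypothesis.

Otherwise $f(s)=(h_1+w_1-s)_+$ for $s\ge h_1$. Put $\theta=1-1/p$. The other pairs satisfy the hypothesis with $a'=a-\theta w_1\ge0$ in place of $a$, which proves the claim for $t\le h_1$. On $[h_1,\infty)$ the difference of the two integrands does not change sign, so it remains to check $t=\infty$. With $y=\min(h_1,a')$, induction gives
\[ 2\int_0^\infty f\le2a'y-y^2+w_1^2=a^2-(a-y)^2+(w_1^2-2\theta yw_1). \]
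If $w_1\le\theta y$, the last bracket is nonpositive. Otherwise the constraint for $i=1$ gives $a-y\ge w_1-\theta y>0$, so the bracket is at most $(a-y)^2$.\qed
\end{proof}

\paragraph{Upper bound.}
We show that for each $\eta>0$, a $j$-tree satisfies
\begin{equation}\label{eq:heavy}
\Pr\bigl(P>m^{(\kappa+\eta)j^2}\bigr)\to0\qquad(j\to\infty).
\end{equation}
Fix $p\in(1,\alpha)$. Then $\E\xi^p<\infty$, which implies $\sup_i\E(Z_i/m^i)^p<\infty$~\cite{bd}. By Minkowski's inequality $\E W^p$ is bounded over all levels. By H\"older's inequality so is $\E[\xi W^{p-1}]$, where $\xi$ is the number of children of the root.

Let $B=j^{1/(p-1)}$. For a path from the root to a node $z$, put $Y_z=N_z$. For any other node $v$ on it, put $Y_v=N_v-N_c$, where $c$ is the next node of the path. Set
\[ w_v=\Bigl(\log_m\frac{Y_v}{Bm^{\ell(v)}}\Bigr)_+ . \]
For a node $u$, let $X_u=W_u^p\prod_vm^{(p-1)w_v}$. Here $v$ runs over the proper ancestors of $u$, and $w_v$ is taken along the path to $u$.

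Given the number of children of $v$, the variable $N_v-N_c$ is independent of $T_c$. Also $m^{(p-1)w_v}\le1+W_v^{p-1}/j$. So the sum of this factor over the children $c$ has expectation at most $m+O(1/j)$. Multiplying over levels gives
\[ \E\sum_{\ell(u)=h}X_u\le O(1)\,\bigl(m+O(1/j)\bigr)^{j-h}=O(m^{j-h}). \]
By Markov's inequality and a union bound over $h$, with probability $1-O(1/j)$ every node has $X_u\le j^2m^{j-\ell(u)}$. Assume this, and fix a path from the root.

If $u$ lies on the path and $w_u>0$, then $W_u\ge m^{w_u}$. So the pairs $(\ell(u),w_u)$ with $w_u>0$ satisfy the hypothesis of Lemma~\ref{lem:hubs}, with $pa=j+2\log_mj$. The node $v$ of level $s$ on the path has $N_v=\sum Y_u$, summed over the path from $v$ downward. Therefore
\[ \log_mN_v\le\log_m(jB)+s+f(s). \]
Since $f(s)\le1+f(s')$ for $s\le s'\le s+1$, the lemma gives $\sum_{s=1}^jf(s)\le j+a^2/2$. So on every path
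\[ \sum_v\log_mN_v\le\tfrac12(1+p^{-2})j^2+O(j\ln j). \]
The bound on $X$ at the root shows that there are at most $j^2m^j$ paths. Applying~\eqref{eq:U} with $p$ close to $\alpha$ proves~\eqref{eq:heavy}, and with it the bound on $R^+$.

\paragraph{Lower bound.}
Fix a small $\delta>0$ and put
\[ w=(1-\delta)K/\alpha,\quad M=\lceil m^w\rceil,\quad H=\lfloor(1-2\delta)K\rfloor,\quad L=\lfloor\sqrt K\rfloor . \]
We take $\delta$ small enough that $w<H$ for large $K$. Choose $\eta>0$ with
\begin{equation}\label{eq:eta}
\kappa+\eta<1,\qquad \eta<\frac{(1-\delta)^2-(1-2\delta)^2}{2\alpha^2}.
\end{equation}

For $j\le H$, now call a $j$-tree \emph{good} if $P\le m^{(\kappa+\eta)j^2+\sqrt K}$ and none of its nodes has $M$ or more children. The first condition fails with probability $o(1)$ as $K\to\infty$, uniformly in $j$. This follows from~\eqref{eq:heavy} for large $j$, and from the term $\sqrt K$ for bounded $j$. The second fails with probability $O(m^H)\Pr(\xi\ge M)=m^{-\delta K+o(K)}$.

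By the Kesten--Stigum theorem there is $b>0$ such that $\Pr(N\ge bm^j)\ge2b$ for all $j$. Call a $j$-tree \emph{large} if $N\ge bm^j$.

We define \emph{special} trees recursively. A $5$-tree is special if it is a hub tree whose hub has at least $M$ leaves. For $5\le j<H$, a $(j+1)$-tree is special if
\begin{itemize}
\item its root has at most $K$ children,
\item one child has a special subtree and all the others have good subtrees, and
\item when $L$ divides $j$, at least one of the good subtrees is large.
\end{itemize}
Let $\pi_j$ be the probability that a $j$-tree is special. Then $\pi_5\ge m^{-(1-\delta)K-o(K)}$. A special tree is never good, so different positions of the special child give disjoint events. When $L$ does not divide $j$, dominated convergence gives, uniformly in $j$,
\[ \pi_{j+1}\ge\pi_j\,\E\bigl[\xi(1-o(1))^{\xi-1};\ \xi\le K\bigr]=(m-o(1))\pi_j . \]
At the remaining $O(\sqrt K)$ levels, $\pi_{j+1}\ge\Pr(\xi=\Delta)\,b^{\Delta-1}\pi_j$. Hence $\pi_H\ge m^{-\delta K-o(K)}$. W.h.p.\ level $H$ contains $m^{2\delta K-o(K)}$ players, so w.h.p.\ one of them has a special subtree.

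Let $v_5,\dots,v_H$ be the roots of its nested special trees. They satisfy
\[ \log_mN_i\ge\max\bigl(w,\ i-O(\sqrt K)\bigr),\qquad \log_mS_j\le(\kappa+\eta)j^2+O(\sqrt K). \]
We claim that $\sigma_j\le1$ for all $j$, once $K$ is large.

For $5\le j\le w$ we have $\log_m\Pi_{j+1}\ge(j-4)w$. The function $(j-4)w-(\kappa+\eta)j^2$ is concave in $j$. By~\eqref{eq:eta} it is at least $w/2$ at both ends of this range, and hence throughout.

For $w<j<H$ we have
\begin{equation}\label{eq:Pi}
\log_m\Pi_{j+1}\ge(j^2+w^2)/2-O(K^{3/2}).
\end{equation}
This exceeds $\log_mS_j$ by at least $(w^2-j^2/\alpha^2)/2-\eta K^2-O(K^{3/2})$, which is positive by~\eqref{eq:eta}. The claim follows.

By Lemma~\ref{lem:seed}(i) we may take $G=6$, and $A_5\ge M$. Condition~\eqref{eq:spine} holds because $H(6+H)\le M/2$. Lemma~\ref{lem:spine} and~\eqref{eq:Pi} give
\[ \log_mA_H\ge(H^2+w^2)/2-o(K^2)\ge(1-2\delta)^2\kappa K^2-o(K^2). \]
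Since $\delta$ is arbitrarily small, the theorem follows.\qed

\section{Proof of Theorem~\ref{thm:pa}}\label{app:pa}
We use two known facts about the preferential attachment tree on $N$ players. Its depth is $O(\ln N)$ w.h.p.~\cite{pittel}, and it has $(2/3+o(1))N$ leaves w.h.p.~\cite{mss}. The first fact and Lemma~\ref{lem:up}(i) give the upper bound. The first fact also gives $\gamma\ge1$ such that
\begin{equation}\label{eq:paU}
\Pr\bigl(U\le\exp(\gamma\ln^2N)\bigr)\ge1/2\qquad\text{for all }N\ge1 .
\end{equation}

\paragraph{An expensive tree has polynomial probability.}
We claim that for some constant $C$ and all large $N$,
\begin{equation}\label{eq:paA}
\Pr\bigl(A\ge\exp(\ln^2N)\bigr)\ge N^{-C}.
\end{equation}
Insert each new child at a uniform position among its siblings. The tree is then uniform among the $t_N=(2N-3)!!$ ordered trees whose labels increase away from the root. Note that $t_N/N!=\Theta(2^NN^{-3/2})$.

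Cut off the subtree of the first child of the root. It has size $i$ with probability
\[ \binom{N-1}{i}\frac{t_it_{N-i}}{t_N}=\Theta\bigl(i^{-3/2}(N-i)^{-1/2}N^{1/2}\bigr). \]
Given $i$, this subtree and the remainder are independent uniform trees of their sizes. Put $\eta=1/(10\gamma)$. With probability bounded below, $e^{-2\eta}N\le i\le e^{-\eta}N$ and the remainder satisfies the event in~\eqref{eq:paU} for its own size.

Require this repeatedly inside the first subtree, until its size $s$ is at most $400\gamma\ln N$. This takes at most $10\gamma\ln N$ steps and ends with $s\ge320\gamma\ln N$. Then require the final subtree to be a line of $L=\lceil4\gamma\ln s\rceil$ players above a hub tree with $\Delta=2$ and $M=s-L-7\ge s/2$. This last event has probability at least $M!/t_s\ge2^{-s}s^{-L-7}$. So all the requirements hold together with probability at least $N^{-C}$.

Take the spine $v_5,\dots,v_H$ from the root of the hub tree to the root of the whole tree. Then $H\le11\gamma\ln N\le M/14$. Put $y_j=\ln N_j$.

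The first $L$ spine players have no siblings, and their $y_j$ sum to at least $L\ln(s/2)\ge2\gamma\ln^2s$. For $j\ge L+5$ we have $y_{j+1}-y_j\le2\eta$, so $y_j\ge2\gamma(y_{j+1}^2-y_j^2)$. Since $y_{L+5}=\ln s$, summing gives $\ln\Pi_{j+1}\ge2\gamma y_{j+1}^2$ for these $j$.

The remainder at $v_{j+1}$ has $U=1+S_j$, so $S_j\le\exp(\gamma y_{j+1}^2)$. Therefore $\sum_j\sigma_j\le H\exp(-\gamma\ln^2s)\le1$. Condition~\eqref{eq:spine} holds with $G=6$, and $A_H\ge\Pi_H\ge\exp(2\gamma\ln^2N)$. This proves~\eqref{eq:paA}.

\paragraph{There are many independent trials.}
Fix $0<\delta<1/(C+1)$ and condition on the first $t=\lfloor n^{1-\delta}\rfloor$ players. Assign each later player to its nearest ancestor among them. The degree sums of the classes form a P\'olya urn with increment $2$. So the assignment is a mixture of independent trials with probabilities $g_i/\sum_lg_l$, where the $g_i$ are independent Gamma variables of shape $\deg(i)/2$.

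W.h.p.\ $\sum_lg_l=(1+o(1))t$, and $\Omega(t)$ of the leaves at time $t$ have $g_i\in[1,2]$. By Chernoff's bound, w.h.p.\ all their final subtrees have sizes in $[n^\delta/2,3n^\delta]$. Given the assignment, the subtrees of the leaves at time $t$ are independent preferential attachment trees. Since $t\,n^{-C\delta}\to\infty$, \eqref{eq:paA} shows that w.h.p.\ one of them has $A\ge\exp(\ln^2(n^\delta/2))$.\qed

\section{Proof of Theorem~\ref{thm:eps}}\label{app:eps}
The upper bound is Lemma~\ref{lem:up}(ii) with $\lambda=\lceil K/\varepsilon\rceil\le\varepsilon^{-2}$.

For the lower bound we first limit how much reward can reach a given level. Fix any equilibrium, and a reached player $v$ at level $h+1\ge3$. Apply Lemma~\ref{lem:up}(ii) with $\lambda=\lfloor r_v^{1/h}\rfloor\ge r_v^{1/h}/2$. The profit of $v$ is $r_v(D_v-1)-\sum_cr_cD_c$, so
\[ \sum_cr_cD_c\le\frac h\lambda\,r_v(D_v-1)\le2h\,r_v^{1-1/h}(D_v-1). \]
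(The first inequality is trivial if $\lambda\le h$.) Since $\sum_cD_c=D_v-1$, Jensen's inequality gives
\[ \sum_cD_c\,r_c^{1/(h-1)}\le(2h)^{1/(h-1)}D_v\,r_v^{1/h}. \]
Now $\prod_{h=2}^K(2h)^{1/(h-1)}=e^{O(\ln^2K)}$. Iterating from level $K$ down to any level $j\ge2$ yields
\begin{equation}\label{eq:flow}
\sum_{\ell(v)=j}D_v\,r_v^{1/(j-1)}\le e^{O(\ln^2K)}\,n\,r_d^{1/(K-1)} .
\end{equation}

Take $j=\lfloor\frac12\log_m(1/\varepsilon)\rfloor\le K/2$, and let $Z$ be the number of players at level $j$. W.h.p.\ $Z\ge m^{K/3}$ and $n\le KZm^j$. Then $\varepsilon n\le KZm^{-j}=o(Z)$.

The lower bounds in Theorem~\ref{thm:gw} were proved by finding a player with large $A_v$. Together with the Kesten--Stigum theorem, they give $q,c'>0$ such that, for large $j$, a $j$-tree has $A\ge m^{c'j^2}$ and $N\ge qm^j$ with probability at least $q$. So w.h.p.\ at least $qZ/2$ subtrees at level $j$ have both properties.

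An equilibrium that misses at most $\varepsilon n$ players spans at least $qZ/4$ of these subtrees. The left side of~\eqref{eq:flow} is then at least $q^2Zm^{j+c'j}/4$. Hence
\[ r_d^{1/(K-1)}\ge m^{c'j}e^{-O(\ln^2K)}\ge m^{c'j/2} \]
when the constant $C$ is large enough. This is the required bound.\qed

\section{Proof of Theorem~\ref{thm:er}}\label{app:er}
Let $H=\lfloor\delta\ln n\rfloor$ for a small constant $\delta$. Take $\Delta=2$, and let $k$ be least with $2^{k-6}\ge H$. Let $T$ be $F_k$ with a line of $H-k$ players above it. Its size $s$ is at most $129H$. Lemmas~\ref{lem:spine} and~\ref{lem:seed}(ii), with all $S_j=0$, give $A\ge H^{H-k}\ge n^{(\delta/2)\ln\ln n}$ at its root.

It suffices to find two disjoint copies of $T$, each joined to the rest of the giant component by a single edge at its root. Any $d$ avoids one of them.

Fix $\mu_1\in(1,\mu)$ and put $\rho=\mu_1/n$. Expose the graph as the union of $G(n,\rho)$ and an independent graph with edge probability $\Theta(1/n)$. Both $G(n,\rho)$ and the union have a unique component of linear size w.h.p.~\cite{er}.

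Let $X$ count the components of $G(n,\rho)$ isomorphic to $T$. The tree $T$ has at most $s2^s$ automorphisms, so
\[ \E X\ge\frac{(n-s)^s}{s2^s}\rho^{s-1}(1-\rho)^{sn}\ge ne^{-O(s)}. \]
Distinct components are disjoint, so $\E X(X-1)\le(1-\rho)^{-s^2}(\E X)^2=(1+o(1))(\E X)^2$. For small $\delta$, Chebyshev's inequality lets us choose $\lfloor n^{1/4}\rfloor$ such components w.h.p.

W.h.p.\ the second round puts no edge inside their union. Independently for each copy, with probability $e^{-O(s)}$, it puts exactly one edge between that copy and the vertices outside the union, and this edge joins the root to the first-round giant component. For small $\delta$ this probability is at least $n^{-1/8}$. So w.h.p.\ at least two copies succeed.\qed

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}
Give the players of each pendant tree backward induction strategies that depend only on the reward held. Call a history at the start of stage $t$ \emph{regular} if every core player at distance $t$ holds $r_d-t+1$. The initial history is regular.

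At a regular history, each core player at distance $t$ offers $r_d-t$ to all its core neighbors at distance $t+1$. To each pendant root it makes a fixed optimal offer against the strategies in that tree. At the other histories, working backward from the last stage, let the core players use any mixed Nash equilibrium of the finite stage game defined by the continuation payoffs.

It remains to exclude a profitable deviation by a core player $v$ at a regular history. Each of its core neighbors at distance $t+1$ receives $r_d-t$ from another neighbor, and $v$ cannot offer more. So the next history is regular whatever $v$ does, and the number of players routing through each of these neighbors is unchanged. A lower offer can only lose a customer on which $v$ has a positive margin. The offers to pendant trees are separately optimal. The profile is therefore subgame perfect.

Its path of play is regular and reaches the whole core. A core player above a pendant root $c$ holds $r>s^\ell\ge N_cU_c$. The offer $U_c$ would earn $(r-U_c)N_c>r(N_c-1)$, so an optimal offer spans $T_c$.

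For the converse, put a line of $\ell-5$ players above a hub tree with $\Delta=2$ and $M=s-\ell-2\ge\max(12\ell,s/2)$. Lemmas~\ref{lem:spine} and~\ref{lem:seed}(i) give $A\ge M^{\ell-4}/2$.\qed

\end{document}
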